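# Galton–Watson Trees in Constant Parallel Time with Optimal Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact parallel generation of a critical Galton–Watson tree conditioned to have $n$ nodes. The offspring law is fixed, with finite support and rational probabilities; uniform binary trees are the main example. Growing such a tree from its root takes time of order $\sqrt n$, and the classical parallel sampler takes time $O(\log n)$. We show that constant time suffices on a concurrent-write PRAM, with an optimal number of processors. With $n$ processors we produce the tree as $n$ linked records, not stored in traversal order. With $n/\log n$ processors we produce its packed preorder degree word. The time bound holds in expectation and with high probability, and it includes the construction of all tables. The expected number of random bits is $1+o(1)$ times the entropy of the tree.

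## 1 Introduction

Galton–Watson trees are the basic model of a population whose members reproduce independently. Conditioned on their size, they also give the uniform distribution on binary trees, $d$-ary trees, Motzkin trees and Dyck words. Very large samples are needed in simulation and testing, so it is natural to ask how far their generation can be parallelized.

Bodini, Coti and David [1] pursue three goals: a short parallel time, an even distribution of the load, and little waste of random bits. Their algorithm grows a binary tree from the root and hands batches of pending nodes to new threads. With unlimited threads it takes time $\Theta(\sqrt n)$ on a tree of size $n$. No method that creates each node after its parent can do better, since $\sqrt n$ is the order of the height.

Sequentially, linear time was achieved by Rémy [2] and, for general offspring laws, by Devroye [3]. Nearly optimal use of random bits was achieved in [4]. In parallel, Atkinson and Sack [5] generate binary trees in time $O(\log n)$ with $O(n)$ processors and exclusive writes. With concurrent writes, a random permutation takes time $O(\log^* n)$ and linear work [6, 7]. However, the usual passage from a permutation to a tree computes prefix sums, which takes time $\Omega(\log n/\log\log n)$ with polynomially many processors [8]. For linked binary trees, the Foata–Fuchs bijection [9, 10] would avoid the prefix sums, but it would keep the $\log^* n$ and use order $n\log n$ random bits.

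Sampling can be easier than computing: see Viola [11], and [12] for recent results on regular languages and finite Markov chains. In that line of work a polynomial number of gates is allowed. Here the work must be proportional to the size of the output.

In this paper we reach the three goals together. Fix a critical offspring law with finite support, rational probabilities and positive variance. On a concurrent-read concurrent-write (CRCW) PRAM, given only $n$, we sample the conditioned tree **exactly, in constant time**, both in expectation and with high probability. We give two algorithms.

- The first uses $n$ processors and returns $n$ records linked by child pointers, the kind of representation used in [1].
- The second uses $n/\log n$ processors and returns the list of degrees in preorder, packed into machine words. For binary trees this is a uniform Dyck word followed by one letter.

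The expected number of random bits exceeds the entropy, which is $\Theta(n)$, by $O(n/\sqrt{\log n})$. Time and work are therefore optimal up to constants, and randomness is optimal to first order. To our knowledge, no constant-time sampler with linear work was known in either representation.

The results are asymptotic, and our constants are far too large for practical use. The linked records are not in traversal order, and we do not produce both representations of the same tree.

The paper has three parts. Section 2 describes the algorithms. Section 3 analyzes their output, load, time and random bits. Section 4 implements the subroutines.

## 2 Algorithms

Let $(p_0,\dots,p_d)$ be the offspring law. Throughout, the $p_k$ are rational, the mean is $1$ and $p_1<1$. Constants may depend on this law. Let $T$ be the Galton–Watson tree, and let $T_n$ be $T$ conditioned on $|T|=n$. We consider only those $n$ for which this event has positive probability. We may assume that $n$ is large, since bounded sizes can be treated sequentially.

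For a word $w$ on $\{0,\dots,d\}$, put $S_j=\sum_{i\le j}(w_i-1)$. The degrees of a plane tree of size $n$, listed in preorder, form its *Łukasiewicz word*. These are exactly the words for which $S$ first reaches $-1$ at time $n$. The *cycle lemma* says that if a word of length $s$ has $S_s=-r<0$, then exactly $r$ of its $s$ rotations first reach $-r$ at time $s$. For $r=1$, this rotation starts just after the first minimum of $S$.

For independent letters of law $p$, we use the standard estimates [13; 14, §4]

$$
\mathbb P(S_j=0)=O(j^{-1/2}),\qquad \mathbb P(S_n=-1)=n\,\mathbb P(|T|=n)=\Theta(n^{-1/2}),\qquad \mathbb P(|T|\ge j)\ge\kappa j^{-1/2}, \tag{1}
$$

where $\kappa>0$ is a constant.

Our starting point is Devroye's sampler [3].

> **Algorithm 1: SequentialGaltonWatson**
> 1. Draw the histogram of $n$ independent letters, and repeat until $S_n=-1$.
> 2. Arrange these letters in uniformly random order.
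> 3. Rotate the word to start after the first minimum of $S$.

Steps 2 and 3 are the obstacles. We shall permute pieces of polylogarithmic size instead of letters, which leaves many processors for each permuted object. The search for the minimum will be either avoided or confined to a small part of the word.

### 2.1 Types and expansion

We use the parameters

$$
\ell=\lceil\log_2(n+1)\rceil,\quad g=\Big\lfloor\frac{\ell}{16\lceil\log_2(d+1)\rceil}\Big\rfloor,\quad K=\lceil\sqrt\ell\,\rceil,\quad L=gK^{44},\quad B=L\lceil n^{1/8}\rceil .
$$

Thus $\ell^{22}\le L=O(\ell^{23})$, and there are $O(n^{1/16})$ words of length at most $g$. A *packed* word is stored with $g$ letters per cell.

The *type* of a word is the vector $c=(c_0,\dots,c_d)$ of its letter counts. Put

$$|c|=\sum_k c_k,\qquad S(c)=\sum_k(k-1)c_k .$$

There are $\ell^{O(1)}$ types with $|c|\le L$. Let $W(c,h)$ be the set of words of type $c$ such that $h+S_j\ge0$ for $0\le j<|c|$. For $h=L\ge|c|$, this condition always holds.

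Cut a word into consecutive factors and prescribe their types $c^1,\dots,c^m$, with sum $c$. The words of $W(c,h)$ with these factor types form the product

$$
W(c^1,h_1)\times\dots\times W(c^m,h_m),\qquad h_i=h+S(c^1)+\dots+S(c^{i-1}). \tag{2}
$$

For $|c|\le L$, the procedure $\mathrm{Expand}(c,h)$ draws a uniform word of $W(c,h)$ in 45 rounds. It cuts the word into factors of length $L/K$, cuts those into factors of length $L/K^2$, and so on down to length $g$. The *final cuts* then go from length $g$ to single letters. The last factor of a cut may be shorter than the others.

Each cut draws the list of types of the new factors, with probability proportional to the cardinality of (2). It does so by inversion in lexicographic order, from a fresh uniform real number.

### 2.2 The linked algorithm

Explore $T$ breadth first, stopping when the queue is empty or $L$ nodes have been processed. The processed nodes form a *piece*. The places left in the queue are its *slots*, and each slot starts a new piece. This is the decomposition made by budgeted search, whose depth-first version is analyzed by Avis and Devroye [14].

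A piece is described by its degrees in breadth-first order. If this word has type $c$, then the piece has $|c|$ nodes and $S(c)+1$ slots. The possible types have $|c|=L$, or $|c|<L$ and $S(c)=-1$. Their probabilities are

$$
q_c=|W(c,0)|\prod_k p_k^{c_k}.
$$

Given its type, the word is uniform in $W(c,0)$.

In an ordering of the slots of several pieces, call a slot *first* if it precedes all other slots of its own piece.

> **Algorithm 2: LinkedGaltonWatson**
> 1. A trial consists of independent types $\tau_1,\dots,\tau_n$ of law $q$ and a uniform $U\in[0,1]$. Let $N$ be the first index with $|\tau_1|+\dots+|\tau_N|\ge n$. The trial succeeds if these $N$ types have $n$ nodes and $N-1$ slots in total, and $U<n/(LN)$. Keep the histogram of $\tau_1,\dots,\tau_N$ from the first successful trial.
> 2. Create $N$ pieces with these types, sorted by type, with the slotless ones first. Give them consecutive ranges of addresses in $\{1,\dots,n\}$.
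> 3. Put the slots in uniformly random order $s_1,\dots,s_{N-1}$. The piece of $s_1$ is the root. Whenever $s_{i+1}$ is a first slot, attach its piece to $s_i$.
> 4. Attach the slotless pieces to the remaining slots by a uniformly random bijection.
> 5. Fill each piece of type $c$ with $\mathrm{Expand}(c,0)$, and write the pointers.

### 2.3 The word algorithm

Here the *pieces* are consecutive intervals of $L$ positions. They are grouped into consecutive *blocks* of $B$ positions, the last group being possibly shorter. If $L$ does not divide $n$, the remaining positions form one short piece, which is a block by itself.

> **Algorithm 3: WordGaltonWatson**
> 1. A trial draws the types of all pieces, as for a word of $n$ independent letters. It succeeds if $S_n=-1$. Keep the first successful trial.
> 2. Let $\mu$ be the least value of $S$ at the end of a block. Call the block $(i,i']$ *low* if $S_i\le\mu+B$, and *high* otherwise.
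> 3. In each high block, discard the order of the types: sort them and apply a fresh uniform permutation.
> 4. Fill each piece of type $c$ with $\mathrm{Expand}(c,L)$.
> 5. Rotate the word to start after the first minimum of $S$.

In both algorithms, the sequence of types in a trial is never written down. It is held implicitly, and only a few of its prefix histograms are evaluated. Step 3 of Algorithm 3 does not change the distribution. It replaces an order that is expensive to read by one that is cheap to generate.

## 3 Complexity Analysis

We first treat Algorithms 2 and 3 as *ideal* algorithms, driven by independent uniform real numbers. We check their output and bound the number of objects they handle. We then turn to time and random bits on a machine with fair coins.

### 3.1 Distribution of the output

Consider $N$ distinguishable pieces with $N-1$ slots in total, and an ordering of the slots. Apply Step 3 of Algorithm 2, and then attach the $j$th slotless piece to the $j$th remaining slot. Every piece with slots, except the root, is attached to a piece that appeared earlier. The result is therefore a plane tree of pieces.

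To recover the ordering, take the slotless pieces in turn. For each one, list from the top down the slots on its path from the root that are not yet listed. Applied to any plane tree on these pieces, this procedure lists every slot once. The slots that are not first are exactly those that begin the second and later lists. Hence the two constructions are inverse to each other.

This is the Foata–Fuchs bijection [9, 10], with distinguished slots. In particular there are $(N-1)!$ plane trees on the given pieces.

**Theorem 1.** *Algorithm 2 returns a tree distributed as $T_n$. Algorithm 3 returns the Łukasiewicz word of a tree distributed as $T_n$. In both, a trial succeeds with probability $\Omega(n^{-1/2}/L)$.*

*Proof.* Let $(N_c)$ be a histogram with $N$ pieces, $n$ nodes and $N-1$ slots. A plane tree of types with this histogram has $\prod_c N_c!$ labellings by our distinguishable pieces. It arises from $T$ with probability $\prod_c q_c^{N_c}$. So $T$ has this histogram with probability

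$$
(N-1)!\prod_c\frac{q_c^{N_c}}{N_c!}. \tag{3}
$$

Since $LN\ge n$, a trial of Algorithm 2 succeeds with this histogram with probability

$$
\frac{n}{LN}\,N!\prod_c\frac{q_c^{N_c}}{N_c!},
$$

which is $n/L$ times (3). Step 1 therefore gives the histogram of $T_n$, and a trial succeeds with probability $(n/L)\,\mathbb P(|T|=n)$.

Given its histogram, the tree of types of $T_n$ is uniform. Given that tree, the words are independent and uniform in their sets $W(c,0)$. Steps 3 and 4 amount to the bijection above followed by a uniform relabelling of the slotless pieces, so they produce a uniform tree of pieces. Step 5 supplies the words.

For Algorithm 3, condition on the histograms of types of all blocks. They determine whether the trial succeeds and which blocks are low. Given them, the orders within the blocks are independent and uniform, so Step 3 preserves the law. After Step 4 we have $n$ independent letters conditioned on $S_n=-1$, and the cycle lemma applies. The bounds on the success probabilities follow from (1). ∎

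### 3.2 Number of pieces and of low blocks

Pieces and low blocks will receive many processors each, so we need both to be few.

**Theorem 2.** *Except with probability $e^{-\Omega(\ell^2)}$, Algorithm 2 creates $O(n/\ell^{11})$ pieces and Algorithm 3 has $O(B\sqrt n\,\ell^2)$ low blocks. In Algorithm 3, every minimum of $S$ always lies in a low block.*

*Proof.* By (1), a type of law $q$ has size $L$ with probability at least $\kappa/\sqrt L$. Put

$$N_0=\lceil 2n/(\kappa\sqrt L)\rceil=O(n/\ell^{11}).$$

If $N>N_0$, then fewer than $n/L$ of the first $N_0$ types have size $L$, while the expected number is at least $2n/L$. By Chernoff's bound this has probability at most $e^{-n/(4L)}$. Conditioning on success multiplies it by $O(L\sqrt n)$.

In a high block $(i,i']$ we have $S_j\ge S_i-B>\mu$ throughout. Such a block contains no minimum.

The starting values of the low blocks lie in $\{\mu,\dots,\mu+B\}$. It is thus enough to show that $S$ visits each value $O(\sqrt n\,\ell^2)$ times. By (1) and Markov's inequality, there is an integer $m=O(\sqrt n)$ such that the unconditioned walk returns $m$ times to its starting point within $n$ steps with probability at most $1/2$. By the strong Markov property, it returns $m\ell^2$ times with probability at most $2^{-\ell^2}$. Take a union bound over the starting time, and multiply by $O(\sqrt n)$ for the conditioning. ∎

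### 3.3 Time complexity in the PRAM model

Our machine is the synchronous *arbitrary* CRCW PRAM: when several processors write to one cell, one of them succeeds. Memory is initially zero. Arithmetic, integer division, comparisons, shifts and Boolean operations take unit time on integers and addresses of $O(\log n)$ bits. Longer integers cost time polynomial in their length. A processor can draw $k=O(\log n)$ fair bits in one step, and is charged $k$ random bits. Parameters such as $\ell$ and $K$ are found in constant time by testing candidates in parallel.

Fix a large integer constant $C$ and put $\beta=C\ell$. The parallel execution reveals at most $\beta$ bits of each ideal real number and stores them under the name of that number. Each subroutine either returns exactly the ideal result or raises an *alarm*. After an alarm, a single processor computes the ideal output from the **same** real numbers, revealing more bits as needed. An alarm therefore introduces no bias.

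Call an event *rare* if its probability is at most

$$
n^{C_0}2^{-\beta/8}+e^{-\Omega(\ell^2)},
$$

with $C_0$ independent of $C$. A union of $O(n)$ rare events is rare.

The following six lemmas are proved in Section 4. All the parallel procedures in Lemmas 1–5 take constant time.

**Lemma 1 (short inputs).** *Fix $\delta>0$ and a function computable in logarithmic space. On inputs of $\ell^{O(1)}$ bits it can be evaluated by $O(n^\delta)$ processors, with the result packed into machine words.*

**Lemma 2 (searching, minimum, gathering).** *All integers here have $O(\ell)$ bits.*

*(a) A sorted list of $n^{o(1)}$ integers can be preprocessed by $O(n^{1/8})$ processors, so that one processor can locate any integer in it.*

*(b) The minimum of integers held by distinct processors can be found with $O(\sqrt n)$ further processors.*

*(c) At most $k\le n$ items, each having $\ell^2$ processors, can be written into a table of $O(k\ell^2)$ cells, with repetitions and empty cells allowed. This uses $O(\ell^3)$ random bits per item. An item that is missing from the table raises an alarm, and this is rare.*

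**Lemma 3 (permutations).** *A uniform permutation of $m\le n$ elements can be drawn with $O(m\ell^{10})$ processors and random bits. Alarms are rare.*

**Lemma 4 (implicit sequences).** *Take $\ell^{O(1)}$ types, with rational probabilities of $\ell^{O(1)}$ bits and sizes in $\{1,\dots,L\}$. A sequence of $a\le n$ independent types can be represented so as to answer this query: given $x$, return the histogram of the shortest prefix of total size at least $x$. Each query uses $O(n^{1/16})$ processors and random bits, and any number of queries may run together. Outside a single rare event, no query raises an alarm.*

**Lemma 5 (expansion).** *Consider $N$ pieces of total size $n$. They can be expanded into packed words with $\lceil|c|/g\rceil$ processors for each piece of type $c$, and $O(\sqrt n)$ shared processors. One processor can then read any letter, and any partial sum within a piece. Alarms are rare. The expected number of random bits is at most*

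$$
\mathbb E\sum\log_2R+O(N\ell+n/\sqrt\ell),
$$

*where the sum is over the final cuts and $R$ is the number of possible outcomes of the cut.*

**Lemma 6 (sequential completion).** *One processor can compute the output of either ideal algorithm from the bits of its real numbers. Its running time has second moment $O(n^{C_1})$, with $C_1$ independent of $C$.*

These give the main result.

**Theorem 3.** *Fix a critical offspring law with finite support, rational probabilities and positive variance, and fix $A>0$. On an arbitrary CRCW PRAM, given only $n$, one can sample exactly*

1. *the tree $T_n$, as an array of $n$ linked records, with $n$ processors;*
2. *the packed Łukasiewicz word of $T_n$, with $\lceil n/\log_2 n\rceil$ processors.*

*In each case the time is $O(1)$ with probability $1-O(n^{-A})$, and the expected time is $O(1)$.*

*Proof.* A constant factor in the number of processors costs a constant factor in time, so we ignore it. We raise an alarm if a table sized according to Theorem 2 is too small.

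*The trials.* Sums, products and quotients of lists of integers are computable in logarithmic space [15]. Lemma 1 therefore gives the probabilities of the types, using formula (5) below for $|W(c,0)|$. It also gives any linear statistic or cumulative sum of a histogram.

Run $\lceil\sqrt n\,\rceil L\ell^2$ trials at once, each with its own implicit sequence. In Algorithm 3 the short piece, if any, has a separate sequence of length one. A bounded number of queries decides a trial. In Algorithm 2 we must also compare $U$ with $n/(LN)$, and it is rare that $\beta$ bits do not suffice. Lemma 2(b) selects the first success. By Theorem 1 it is rare that there is none, in which case we raise an alarm. This stage uses $n^{9/16}\ell^{O(1)}$ processors.

*Algorithm 2, Step 2.* Cumulate over the types the numbers of pieces, nodes, slots and non-first slots. The last of these depends only on the histogram, since a piece with $k\ge1$ slots has $k-1$ non-first slots. By Lemma 2(a) and one division, a processor converts the global number of a node or slot into its piece and its position there. It finds the type and address range of a piece in the same way.

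*Step 3.* Lemma 3 orders the slots with $O(N\ell^{10})=O(n/\ell)$ processors. Each piece has at most $dL$ slots, and finds its first slot by a tournament of arity $\ell$. This takes a bounded number of rounds of pairwise comparisons, with $\ell$ processors per slot. Each attachment is then one write.

*Step 4.* The remaining slots are $s_{N-1}$ and the predecessors of the non-first slots. Number the non-first slots of a piece from left to right, skipping the first slot, and add the offset of the piece. Give each number to the predecessor of the corresponding slot, and give the last number to $s_{N-1}$. The remaining slots are now numbered consecutively, without any prefix sum over the random order. A second use of Lemma 3 matches them with the slotless pieces.

*Step 5.* Apply Lemma 5. In a piece with word $w_1\cdots w_s$, the children of node $i$ have local numbers

$$1+w_1+\dots+w_{i-1}+j,\qquad 1\le j\le w_i .$$

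A local number $s+r$ with $r\ge1$ denotes the root of the piece attached to slot $r$. So one processor per node writes its at most $d$ pointers.

*Algorithm 3, Step 2.* Query the accepted sequence at the ends of the $O(n^{7/8})$ blocks, with $O(n^{15/16})$ processors. This gives the histogram of each block and the values of $S$ at its ends. Lemma 2(b) gives $\mu$.

Gather the low blocks by Lemma 2(c) into a table of $O(B\sqrt n\,\ell^4)$ cells. Give $Bn^{1/16}$ processors to each cell, which is $n^{13/16}\ell^{O(1)}$ in total. They query the sequence at the ends of all pieces of their block. Each piece of a low block now knows its type and the value of $S$ at its start.

*Steps 3 and 4.* Apply Lemma 3 in each high block, with $O(n\ell^{10}/L)$ processors in total. Each piece finds its new type by an $\ell$-ary search in the cumulated histogram of its block, which takes a bounded number of rounds. Lemma 5 then uses $O(n/\ell)$ processors.

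*Step 5.* The processors of the low blocks compute $S_j$ at all their positions. Lemma 2(b) finds the lexicographically least pair $(S_j,j)$, which is the first minimum by Theorem 2. Each cell of the rotated word is assembled from at most three cells of the unrotated one.

*Alarms.* The output is always the ideal one, so Theorem 1 gives exactness. Without an alarm the time is constant. An alarm is rare, so for $C$ large its probability is $O(n^{-A-C_1})$. By Lemma 6 and the Cauchy–Schwarz inequality, the expected time spent after an alarm is $O(n^{-A/2})$. ∎

By simulation, $P$ processors take expected time $O(1+n/P)$ for the linked tree and $O(1+n/(P\log n))$ for the word. These bounds match the time needed to write the output, for every $P$.

### 3.4 Number of random bits

Write $H$ for entropy in bits. An exact sampler of $T_n$ uses at least $H(T_n)$ fair bits on average [16]. We have $H(T_n)=\Theta(n)$, because there are at most $(d+1)^n$ trees and each has conditional probability $O(n^{3/2}(\max_kp_k)^n)$.

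**Theorem 4.** *Both samplers of Theorem 3 use at most $H(T_n)+O(n/\sqrt{\log n})$ random bits in expectation.*

*Proof.* Trials, queries, gathering and permutations use $O(n/\ell)$ bits. Sequential completion uses $O(\ell)$ bits in expectation. Expansion is run in parallel only when there are $O(n/\ell^{11})$ pieces. By Lemma 5, it remains to bound $\mathbb E\sum\log_2R$.

Let $F$ record all choices of the ideal algorithm before the final cuts, and let $G$ be the list of outcomes of the final cuts. Given $F$, these outcomes are independent and uniform. Hence

$$\mathbb E\sum\log_2R=H(G\mid F).$$

In Algorithm 2, $F$ and the shape of the output tree determine $G$, so $H(G\mid F)\le H(T_n)$. In Algorithm 3 we also need the amount of rotation, which adds at most $\log_2n$. ∎

## 4 Implementation details

### 4.1 Arithmetic on short inputs

The inputs of Lemma 1 are so short that long stretches of a computation can be guessed. This is Nepomnjaščiĭ's technique [17].

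*Proof of Lemma 1.* Each of the $\ell^{O(1)}$ output bits is decided by a machine with $\ell^{O(1)}$ configurations. One processor per configuration tabulates the successor map $f$, with halting configurations as fixed points.

There are $2^{O(K\log\ell)}=n^{o(1)}$ sequences of $K+1$ configurations, and each fits in a word. Give $K$ processors to each sequence to check that it follows $f$, reporting any mismatch by a concurrent write. The correct sequences tabulate $f^K$. After a bounded number of repetitions, the exponent exceeds the number of configurations and all output bits are known.

To pack $\lfloor\delta\ell/2\rfloor$ of these bits, test every candidate value with one processor per bit. A word consists of a bounded number of such groups. ∎

By [15], Lemma 1 applies to truncated power series with rational terms. It therefore evaluates $\exp$, $\cos$, $\ln$ and square roots to $O(\ell)$ bits on the ranges used below. For the last two, first scale the argument into $[1/2,1]$ by a power of two.

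### 4.2 Memory management and permutations

The procedures of this subsection are variants of standard ones. The minimum follows [18]. The permutation uses dart throwing and the cycle representation, as in [6, 7]. We give proofs because every failure must be detected.

*Proof of Lemma 2.* (a) Cut the integers into a bounded number of digits of $\lfloor\ell/16\rfloor$ bits. Consider a key, a number $j$ of its leading digits, and one further digit. Store the range of keys that begin with these $j+1$ digits, or the place where such a key would be inserted. There are $n^{1/16+o(1)}$ entries, each computed with one processor per key. A search reads one entry per digit.

(b) Use digits of $\lfloor\ell/4\rfloor$ bits, starting with the most significant. The surviving processors mark their current digit in an array. The least marked digit is found by comparing all pairs, and only its holders survive.

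(c) Use $\ell^2$ rows, whose length is the least power of two that is at least $2k$. Each item writes its name in one random cell of each row, and then checks that it appears somewhere. In each row it is alone in its cell with probability at least $1/2$. So some item is missing with probability at most $k2^{-\ell^2}$. ∎

*Proof of Lemma 3.* In the ideal procedure, the elements $1,\dots,m$ receive independent uniform keys and are listed by increasing key. Cut this list before each left-to-right minimum, and read each factor as a cycle. This is a bijection from lists to permutations, so the result is uniform.

Let $v^+$ be the successor of $v$ in the list. Let $\lambda(v)$ be the least element at or before $v$. The image of $v$ is $v^+$, unless $v$ is last or $\lambda(v^+)=v^+$, in which case it is $\lambda(v)$. It suffices to compute these two functions.

Truncate the keys to $\beta$ bits. Divide $[0,1]$ into $\max(1,\lfloor m/\ell^2\rfloor)$ equal buckets. By Chernoff's bound, outside a rare event every bucket holds between $1$ and $12\ell^2$ keys. Gather each bucket by Lemma 2(c). Raise an alarm if a bucket is empty or two truncated keys coincide, which is rare. Element $v$ finds $v^+$ by pairwise comparisons in the tables of its own bucket and the next. This uses $O(\ell^8)$ processors.

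Call $v$ a *candidate* if its truncated key is at most $\ell^2/v$. The expected number of candidates is at most $\ell^3$, so it is rare to have more than $6\ell^3$. Gather them into a table of $O(\ell^5)$ cells. With $O(\ell^{10})$ processors, element $v$ finds the least candidate $\lambda'(v)$ whose key does not exceed its own. It raises an alarm unless $\lambda'(v)$ exists and is at most $v$.

If there is no alarm, every left-to-right minimum is a candidate, and so $\lambda'=\lambda$. Conversely, the test passes whenever all left-to-right minima are candidates. Such a minimum $v$ can fail to be a candidate only if the keys of $1,\dots,v$ all exceed $\ell^2/v$. This has probability at most $e^{-\ell^2}$. ∎

### 4.3 Implicit sequences

We represent a sequence of types as the merge of sorted uniform samples, one for each type. Each sample is defined by dyadic splitting, a familiar way of giving local access to a large random object [19, 20]. Here the splitting proportions are independent, so all those on a path can be drawn at once.

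*Proof of Lemma 4.* **Sorted samples.** Let $E_1,\dots,E_{2^\ell}$ be independent exponential variables, and put

$$Y_i=\frac{E_1+\dots+E_i}{E_1+\dots+E_{2^\ell}} .$$

For $a\le n$, the numbers $X_i=Y_i/Y_{a+1}$, $1\le i\le a$, are distributed as $a$ independent uniform points in increasing order.

For a dyadic interval $v$ of $2^h$ indices, $h\ge1$, let $Z_v$ be the proportion of its sum that comes from its left half. For independent gamma variables $\Gamma,\Gamma'$ of the same scale, $\Gamma/(\Gamma+\Gamma')$ is independent of $\Gamma+\Gamma'$. By induction from the bottom, the $Z_v$ are independent, and $Z_v$ has law $\mathrm{Beta}(2^{h-1},2^{h-1})$. Each $Y_i$ is a sum of at most $\ell$ products of at most $\ell$ factors $Z_v$ or $1-Z_v$, all taken from one path of the dyadic tree.

We may therefore generate the $Z_v$ directly and define the $Y_i$ from them. We use Ulrich's formula [21], with $U_v,V_v$ independent and uniform:

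$$
Z_v=\frac12\Big(1+\sqrt{1-U_v^{2/(2^h-1)}}\,\cos 2\pi V_v\Big). \tag{4}
$$

To check it, put $\alpha=2^{h-1}$ and take a point of the unit disc with density proportional to $(1-\rho^2)^{\alpha-3/2}$ at radius $\rho$. Its angle is uniform, and $1-\rho^2$ is distributed as $U_v^{2/(2\alpha-1)}$. Its abscissa has density proportional to $(1-x^2)^{\alpha-1}$.

**The sequence.** Take one sorted sample of $a$ points. Cut $[0,1]$ at the cumulative probabilities of the types, and let $a_\tau$ be the number of points in the interval of type $\tau$. The vector $(a_\tau)$ is multinomial. For each type $\tau$, take a further independent sorted sample $(X_{\tau,i})$ of $a_\tau$ points. The merge of these samples arranges the types in uniform order. It is thus a sequence of $a$ independent types.

**Queries.** Put $\gamma=1/64$. One point depends on $O(\ell)$ pairs $(U_v,V_v)$. If a pair has not been revealed, the processors requesting it elect one of their number by a concurrent write, and that processor draws $\beta$ bits of each real. Lemma 1 then approximates the point with $O(n^\gamma)$ processors.

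The number of points of a sample below a given number is found by an $n^\gamma$-ary search over the index. This takes a bounded number of rounds and $O(n^{2\gamma})$ processors. It gives the $a_\tau$. It also gives the histogram, and hence the total size, of the prefix that ends at any given point $X_{\tau,i}$.

For each $\tau$, an outer $n^\gamma$-ary search finds the first $i$ for which this size is at least $x$, if there is one. The smallest of the resulting prefixes is the answer. The query uses $n^{3\gamma}\ell^{O(1)}=O(n^{1/16})$ processors and bits.

**Precision.** Raise an alarm if a truncated $U_v$ is below $2^{-\beta/2}$, or if a computed denominator $Y_{a+1}$ is below $2^{-\beta/8}$.

Otherwise the errors are controlled. The power of $u$ in (4) has derivative at most $2/u$, and $|\sqrt y-\sqrt z|\le\sqrt{|y-z|}$. So each $Z_v$ is known within $O(2^{-\beta/4})$, each $Y_i$ within $O(\ell^22^{-\beta/4})$, and each point within an explicit bound $\varepsilon=O(\ell^22^{-\beta/8})$.

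We compare only points of different types, or a point of the first sample with a cumulative probability. Raise an alarm if the two computed values are within $2\varepsilon$. Every other comparison is correct.

There are $n^{O(1)}$ variables $U_v$ and $n^{O(1)}$ possible comparisons. We have $\mathbb P(Y_{a+1}\le y)\le\mathbb P(Y_1\le y)\le2^\ell y$. A uniform point lies within $4\varepsilon$ of an independent number with probability at most $8\varepsilon$. A union bound shows that, except with probability $n^{O(1)}2^{-\beta/8}$, no query whatever can raise an alarm. ∎

### 4.4 Tables for the expansion

*Proof of Lemma 5.* Let $M(c)=|c|!/\prod_kc_k!$ and let $h\ge0$. A word of type $c$ lies outside $W(c,h)$ exactly when $S$ reaches $-h-1$ before the end. Decomposing at the first such time and using the cycle lemma gives

$$
|W(c,h)|=M(c)-\sum_{c'}\frac{h+1}{|c'|}\,M(c')\,M(c-c'). \tag{5}
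$$

The sum is over $c'\le c$, coordinatewise, with $|c'|<|c|$ and $S(c')=-h-1$. It has $\ell^{O(1)}$ terms, so Lemma 1 applies. For $h<0$ the set is empty, unless $c=0$.

Only $\ell^{O(1)}$ states $(c,h)$ occur. Consider an outcome $(c^1,\dots,c^m)$ of a cut. Classify the words with a lexicographically smaller outcome by the first index $i$ at which they differ, and by their type $c'$ there. By (2), each class has cardinality

$$
\Big(\prod_{j<i}|W(c^j,h_j)|\Big)\,|W(c',h_i)|\,\big|W\big(c-c^1-\dots-c^{i-1}-c',\;h_i+S(c')\big)\big|,
$$

where a type with a negative entry has no words. There are $\ell^{O(1)}$ classes. Hence Lemma 1 computes each cumulative probability separately, without summing over the outcomes.

A cut that is not final has at most $(L+1)^{(d+1)K}=n^{o(1)}$ outcomes. For every round and state, tabulate the cumulative probabilities to $\beta$ bits, together with the states of the new factors. Preprocess each list by Lemma 2(a).

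For a final cut, the same formula gives the lexicographic rank of each word of $W(c,h)$. Each word writes itself at its rank in the table of that state. We also tabulate the partial sums of all words of length at most $g$. With $\delta=1/16$ in Lemma 1, all tables together need $n^{1/8}\ell^{O(1)}$ processors.

Each cut is made by the processor at the start of the factor. For a cut that is not final, it draws $\beta$ bits and locates them in the list. It raises an alarm if they equal a truncated threshold, which has probability $n^{o(1)}2^{-\beta}$. The processors of the new factors then read their states from the table. There are $O(N+n/(gK))$ such cuts, and they use $O(N\ell+n/\sqrt\ell)$ bits.

A final cut needs the rank $\lfloor RU\rfloor$, where $U$ is its uniform real. First reveal $\lceil\log_2(R\ell)\rceil$ bits of $U$. They fail to determine the rank with probability at most $1/\ell$. In that case reveal up to $\beta$ bits, and raise an alarm if the rank is still undetermined, which has probability at most $R2^{-\beta}$. The expected cost is $\log_2R+O(\log\ell)$ bits. There are at most $N+n/g$ final cuts, which gives the stated total.

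Finally, a partial sum within a piece is obtained from the state of the factor of length at most $g$ that contains the position, and one table entry. ∎

### 4.5 Random number generation after an alarm

It remains to bound the cost of following the ideal algorithm when the initial precision, or an allocation of processors, is insufficient.

*Proof of Lemma 6.* The processor treats the trials in order until one succeeds, and then performs the remaining steps. Each trial, and the remainder, is a stage that involves $n^{O(1)}$ real numbers and comparisons. The processor builds all samples explicitly and sorts all keys directly. It needs neither Theorem 2 nor the gathering tables.

In each stage it tries the precisions $b=\ell,2\ell,4\ell,\dots$, reusing all bits already revealed, until every comparison is decided. An attempt takes time $(nb)^{O(1)}$. The precision estimates of Sections 4.2–4.4 hold with $b$ in place of $\beta$, so precision $b$ is insufficient with probability at most $n^{O(1)}2^{-b/8}$. Summing over $b$, the time of a stage has $L^2$ norm at most some $Q=n^{O(1)}$. None of these exponents depends on $C$.

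Let $\theta=\Omega(n^{-1/2}/L)$ be the success probability of a trial. The event that trial $j$ is reached is independent of the cost of that trial. By Minkowski's inequality, the total time has $L^2$ norm at most

$$
Q+Q\sum_{j\ge1}(1-\theta)^{(j-1)/2}\le Q\,(1+2/\theta)=n^{O(1)}. \qquad ∎
$$
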